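# Sharp bounds for modulus-based overrelaxation on the horizontal linear complementarity problem of one-dimensional lubrication

Claude

*Autonomous unpublished manuscript*

**Abstract** The convergence theory of Zheng and Vong for the two-step modulus-based method does not cover their lubrication example, on which the reported iteration counts grow almost like $n^2$. We determine how far overrelaxation can reduce these counts. For Lipschitz films and fine meshes, modulus-based SOR and AOR methods with explicit parameters converge globally and halve the residual in $O(n)$ sweeps. If the film is also convergent–divergent, this order is optimal among all sequences of forward and backward AOR sweeps whose relaxation parameters are bounded by a constant below 2, for every parameter matrix $\Omega$. For such films and nondegenerate solutions, the fine-mesh threshold of the modulus-based SOR method is exactly $3/2$ for global convergence when $\Omega=\frac12D_AD_B^{-1}$, and exactly $4/3$ for local convergence when $\Omega=D_AD_B^{-1}$.

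**Keywords** Horizontal linear complementarity problem · Modulus-based method · Hydrodynamic lubrication · Lower bound

## 1 Introduction

For $A,B\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the horizontal linear complementarity problem (HLCP) asks for $z,r\in\mathbb R^n$ with

$$Az-Br+q=0,\qquad z,r\ge0,\qquad z^Tr=0. \tag{1}$$

A standard instance comes from the mass-conserving Reynolds equation $-(h^3z')'+U((1-r)h)'=0$ on $(0,1)$; see [5, 9]. Here $h$ is the film thickness, $z$ is the pressure, $r$ is the void fraction and $U>0$ is a constant. Central differences for the first term and upwind differences for the second give

$$(Az)_i=a_{i-1}(z_i-z_{i-1})+a_i(z_i-z_{i+1}),\quad (Br)_i=b_ir_i-b_{i-1}r_{i-1},\quad q_i=g_i-g_{i-1}, \tag{2}$$

where $z_0=z_{n+1}=r_0=0$ and

$$a_i=h\Big(\frac{i+1/2}{n+1}\Big)^3,\qquad b_i=g_i=\frac U{n+1}\,h\Big(\frac i{n+1}\Big). \tag{3}$$

Unless (3) is invoked, we allow arbitrary $a_i,b_i>0$ and $g_i\in\mathbb R$, and hence arbitrary $q$.

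Bai's modulus-based matrix splitting method [1] was extended to the HLCP by Mezzadri and Galligani [11] and analyzed further in [16]. Projected and max-min iterations are studied in [10] and [8]. Following [15], Zheng and Vong [17] proposed a two-step version. Their theorems require an entrywise domination of $B\Omega$ by $A$, together with a lower bound on $\Omega$, and do not apply to the lubrication problem, which is their Example 3. They note that [12] treats the modulus-based Jacobi and Gauss–Seidel methods for this problem, and they describe a convergence proof for the successive overrelaxation (SOR) and accelerated overrelaxation (AOR) versions as difficult. Their fastest variant takes 968, 3467 and 7385 iterations for $n=100$, $200$ and $300$.

For linear model problems, it is classical that overrelaxation reduces order $n^2$ sweeps to order $n$ [4, 14]. Cryer [3] analyzed projected SOR for the symmetric journal bearing model. The problem (2) is nonlinear and nonsymmetric, and we know of no earlier global $O(n)$ bound for a modulus-based SOR or AOR method applied to it.

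Our aim is to find the limits of overrelaxation for (2). Section 2 writes the methods in terms of the discrete mass flux. Section 3 shows that a suitable overrelaxed sweep replaces each flux by an average of fluxes. For Lipschitz films and large $n$, this gives global convergence and an $O(n)$ bound. Section 4 proves the matching lower bound for convergent–divergent films. For nondegenerate solutions and fixed parameters, it also identifies an eigenvalue that forces the $n^2$ behavior and determines the relaxation thresholds. Section 5 compares this eigenvalue with the counts in [17], and Section 6 lists what remains open.

We use the following notation. As usual, $A=D_A-L_A-U_A$ is the decomposition into diagonal, strictly lower and strictly upper triangular parts, and likewise for $B$. In (2), $U_B=0$. We write $x^\pm=\max(\pm x,0)$, $\rho(\cdot)$ for the spectral radius, and $S$ for the matrix with ones on the subdiagonal and zeros elsewhere. Put

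$$d_i=a_{i-1}+a_i,\qquad \chi=\max_ia_i/\min_ia_i .$$

The film is called *$\Lambda$-regular* if $|\log(a_i/a_{i-1})|\le\Lambda/n$ for all $i$. In that case

$$\chi\le e^\Lambda,\qquad |a_i/d_i-1/2|\le\Lambda/(4n). \tag{4}$$

A positive Lipschitz function $h$ gives, through (3), a $\Lambda$-regular film with $\Lambda$ independent of $n$. We call $h$ *convergent–divergent* if, for some $\xi_0>0$, it is strictly decreasing on $[0,\xi_0]$ and nondecreasing on $[\xi_0,1]$.

## 2 Two-step method in flux form

Let $\Omega=\operatorname{diag}(\omega_i)$ be positive, and put $\tilde b_i=b_i\omega_i$. The constant $\gamma$ of [11, 17] only rescales the iterates, so we take $\gamma=2$. With $z=x^+$ and $r=\Omega x^-$, problem (1) becomes

$$F(x):=Ax^+-B\Omega x^-+q=0 .$$

For splittings $A=M_A-N_A$ and $B=M_B-N_B$, the modulus-based step

$$(M_A+M_B\Omega)x'=(N_A+N_B\Omega)x+(B\Omega-A)|x|-2q$$

is the same as

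$$x'=x-K^{-1}F(x),\qquad K=\tfrac12(M_A+M_B\Omega). \tag{5}$$

We call (5) a *sweep*. The AOR splittings [6] give the forward and backward sweeps

$$K_1=\frac{D_A+D_B\Omega-\beta_1(L_A+L_B\Omega)}{2\alpha_1},\qquad K_2=\frac{D_A+D_B\Omega-\beta_2U_A}{2\alpha_2}, \tag{6}$$

where $\alpha_1,\alpha_2>0$ and $\beta_1,\beta_2\ge0$.

**Method 1** (MAOR [11]) Obtain $x^{(k+1)}$ from $x^{(k)}$ by one sweep with $K_1$.

**Method 2** (TMAOR [17]) Obtain $x^{(k+1)}$ from $x^{(k)}$ by a sweep with $K_1$ followed by a sweep with $K_2$.

When all relaxation parameters equal $\alpha$, these are the MSOR and TMSOR methods. We attach one parameter pair to each step, as in the discussion of Table 6 of [17].

With $x_0=x_{n+1}=0$, define the *fluxes*

$$J_i(x)=a_i(x_i^+-x_{i+1}^+)-\tilde b_ix_i^-+g_i,\qquad 0\le i\le n,$$

where the term with $x_0^-$ is zero. Then $F_i=J_i-J_{i-1}$. We measure the residual by

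$$\operatorname{res}(x)=\max_iJ_i(x)-\min_iJ_i(x)=\max_{i\le j}|F_i(x)+\dots+F_j(x)| .$$

This norm of $F(x)$ is the largest mass imbalance over an interval of the mesh.

A solution $x^*$ is *nondegenerate* if it has no zero component. Near such a solution, $F(x)=R(x-x^*)$, where column $i$ of $R$ comes from $A$ if $x_i^*>0$ and from $B\Omega$ if $x_i^*<0$. Methods 1 and 2 are then locally linear, with iteration matrices

$$T=I-K_1^{-1}R\qquad\text{and}\qquad T=(I-K_2^{-1}R)(I-K_1^{-1}R),$$

respectively. We call a method *locally convergent* if $\rho(T)<1$ and *unstable* if $\rho(T)>1$.

## 3 Convergence analysis

We begin with two lemmas on the solution.

**Lemma 1** *The equation $F(x)=0$ has a unique solution $x^*$. If $J^*$ is the common value of its fluxes, then for every $x$,*

$$\max_i|J_i(x)-J^*|\le\operatorname{res}(x),\qquad \|x^+-(x^*)^+\|_\infty\le\frac{n\operatorname{res}(x)}{\min_ia_i}.$$

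*Moreover, $\operatorname{res}(x)\to0$ implies $x\to x^*$.*

*Proof* The function $\varphi_i(t)=a_it^+-\tilde b_it^-$ is an increasing bijection of $\mathbb R$. Every $x$ is recovered from its fluxes by

$$x_i=\varphi_i^{-1}(J_i-g_i+a_ix_{i+1}^+),\quad i=n,\dots,1,\qquad\text{and}\qquad J_0=g_0-a_0x_1^+. \tag{7}$$

Set $J_1=\dots=J_n=t$ in the recursion. Then $x_1$ is continuous and nondecreasing in $t$, so the remaining equation $t=g_0-a_0x_1^+$ has exactly one root. This proves existence and uniqueness.

If $J_i(x)>J^*$ for all $i$, then (7) gives $x\ge x^*$ and hence $J_0(x)\le J^*$, a contradiction. Similarly, the fluxes cannot all lie below $J^*$. This proves the first bound. The second follows from $x_i^+=(x_{i+1}^++(J_i-g_i)/a_i)^+$. The last assertion follows from the continuity of (7). □

**Lemma 2** *Suppose that $g_0>\dots>g_{m_0}$ and $g_{m_0}\le\dots\le g_n$. Then there is $m\ge m_0$ such that $x_i^*>0$ for $1\le i\le m$ and $x_i^*\le0$ for $i>m$. The solution is nondegenerate unless $m<n$ and $g_{m+1}=J^*$.*

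*Proof* If $x^*>0$, take $m=n$. Otherwise, let $m+1\ge1$ be the first index with $x_{m+1}^*\le0$. Then

$$g_m\le J_m(x^*)=J^*=J_{m+1}(x^*)\le g_{m+1}.$$

Hence $m\ge m_0$, and $g_i\ge g_{m+1}\ge J^*$ for $i>m$. For these $i$, (7) gives $x_i^*=(J^*-g_i)/\tilde b_i$. □

Thus, for a convergent–divergent film (3), the pressure zone $\{1,\dots,m\}$ contains at least a fixed fraction of the nodes.

The next theorem is the basis of all our global results.

**Theorem 1** *Let $K$ be lower bidiagonal, with $K_{ii}=\mu_i>0$ and $K_{i+1,i}=-s_i\mu_i$, where $0\le s_i\le1$. Put $v_i=a_i/\mu_{i+1}$ for $0\le i<n$, and $v_n=s_n=0$. Assume that*

$$\frac{\max(a_i,\tilde b_i)}{\mu_i}+(1-s_i)v_i\le1\qquad(1\le i\le n), \tag{8}$$

$$\eta:=\min\Big\{1-v_0,\ \min_{1\le i\le n}\Big(\frac{\min(a_i,\tilde b_i)}{\mu_i}-s_iv_i\Big)\Big\}\ge0. \tag{9}$$

*Then, for all $q$ and $x$, the sweep (5) satisfies*

$$\operatorname{res}(x')\le(1-\eta\,s_1\cdots s_{n-1})\operatorname{res}(x).$$

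*Proof* Write $\delta=x'-x$, $J_i=J_i(x)$ and $J_i'=J_i(x')$. Define the running averages

$$G_1=J_0,\qquad G_{i+1}=s_iG_i+(1-s_i)J_i .$$

Each $G_i$ is a convex combination of $J_0,\dots,J_{i-1}$ in which $J_0$ has weight $s_1\cdots s_{i-1}$. The system $K\delta=-F(x)$ reads

$$\mu_1\delta_1=J_0-J_1,\qquad \mu_{i+1}\delta_{i+1}=s_i\mu_i\delta_i+J_i-J_{i+1}.$$

By induction, $\mu_i\delta_i=G_i-J_i$ for all $i$.

Choose $\theta_i\in[0,1]$ with $(x_i')^+-x_i^+=\theta_i\delta_i$. Then $(x_i')^--x_i^-=-(1-\theta_i)\delta_i$. Put

$$P_i=\frac{\theta_ia_i+(1-\theta_i)\tilde b_i}{\mu_i},\qquad Q_i=\theta_{i+1}v_i\quad(i<n),\qquad Q_n=0 .$$

The definition of the fluxes gives $J_0'=(1-Q_0)J_0+Q_0J_1$ and, for $1\le i\le n$,

$$\begin{aligned}J_i'&=J_i+P_i(G_i-J_i)-Q_i(G_{i+1}-J_{i+1})\\&=\big(1-P_i-(1-s_i)Q_i\big)J_i+(P_i-s_iQ_i)G_i+Q_iJ_{i+1}.\end{aligned}$$

The coefficients sum to one, and they are nonnegative by (8) and (9). Moreover, $1-Q_0\ge\eta$ and $P_i-s_iQ_i\ge\eta$.

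Every $J_i'$ is therefore a convex combination of $J_0,\dots,J_n$ with weight at least $\varepsilon=\eta s_1\cdots s_{n-1}$ on $J_0$. So all the numbers $J_i'-\varepsilon J_0$ lie between $(1-\varepsilon)\min_jJ_j$ and $(1-\varepsilon)\max_jJ_j$, which proves the claim. □

**Remark 1** Writing a nonlinear update as a convex combination is a standard device for conservation laws; see Harten [7]. The last step of the proof is the Markov–Doeblin argument [13]. What is specific to (2) is that the fluxes retain this structure as $s_i\to1$, far beyond the Gauss–Seidel value.

We now turn to parameter matrices of the form used in [17], where $\tau=0.8$, $1$ and $1.2$. Put

$$\Omega=\tau D_AD_B^{-1},\qquad \beta^*=\frac{2(1+\tau)}{1+2\tau}. \tag{10}$$

**Theorem 2** *Fix $\Lambda\ge0$ and $\tau\ge1/2$, and use (10). Consider Method 1, or Method 2 with $\beta_2=0$ and a fixed $\alpha_2<(1+\tau)/(1+2\tau)$. For all sufficiently large $n$, the following hold for every $\Lambda$-regular film, every $q$ and every $x^{(0)}$.*

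*(I) The iteration converges to $x^*$ if $\alpha_1$ and $\beta_1$ are fixed and satisfy*

$$0<\beta_1<\beta^*,\qquad \alpha_1<\frac{1+\tau}{1+2\tau-\beta_1/\beta^*}.$$

*(II) If $\alpha_1<(1+\tau)/(2\tau)$ is fixed and $\beta_1=\beta^*\big(1-\frac{2\Lambda+1}n\big)$, then*

$$\operatorname{res}(x^{(k)})\le(1-c/n)^k\operatorname{res}(x^{(0)}),$$

*where $c>0$ depends only on $\Lambda$, $\tau$ and $\alpha_1$.*

*Proof* A backward sweep with $\beta_2=0$ is also a forward sweep. So consider a forward sweep with any of the stated pairs $(\alpha,\beta)$, and put

$$\sigma=\beta/\beta^*,\qquad \zeta=\frac{2\alpha}{1+\tau},\qquad p_i=\frac{a_i}{d_i},\qquad \varepsilon=\frac{\Lambda}{4n}.$$

In every case there is $\varepsilon_0>0$ such that, for large $n$,

$$0\le\sigma\le1-\frac{2\Lambda+1}n,\qquad \zeta\Big(\tau+\frac{1-\sigma}2\Big)\le1-\varepsilon_0. \tag{11}$$

From (6), $a_i/\mu_i=\zeta p_i$ and $\tilde b_i/\mu_i=\zeta\tau$. For $i<n$ we also have

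$$v_i=\zeta(1-p_{i+1}),\qquad s_i=\sigma\,\frac{2p_i+2\tau}{1+2\tau}.$$

By (4), $|p_i-\frac12|\le\varepsilon$ and $|s_i-\sigma|\le\varepsilon$, so $0\le s_i\le1$.

By (11), the left side of (8) is at most $1-\varepsilon_0+O(1/n)$, and $1-v_0\ge\varepsilon_0-O(1/n)$. Each remaining term in (9) is at least

$$\zeta\Big(\frac12-\varepsilon-\frac{\sigma+\varepsilon}2-\varepsilon\Big)=\frac\zeta2(1-\sigma-5\varepsilon)\ge\frac\zeta{2n}.$$

For large $n$, Theorem 1 therefore applies with $\eta\ge\zeta/(2n)$. In particular, the second sweep of Method 2 does not increase the residual.

In (I), the first sweep has $s_1\cdots s_{n-1}>0$, and Lemma 1 gives convergence. In (II), this product is at least $(1-(3\Lambda+1)/n)^n$, which has a positive limit. □

The order $n$ can also be reached by a pure SOR splitting, with explicit constants.

**Corollary 1** *Let $\omega_i=a_i/b_i$. For any film, the MSOR method converges for all $q$ and $x^{(0)}$ provided*

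$$\alpha<\min_{1\le i\le n}\frac{a_{i-1}+2a_i}{2\max(a_{i-1},a_i)} .$$

*If the film is $\Lambda$-regular and $\alpha=\frac32e^{-(\Lambda+1)/n}$, each sweep multiplies the residual by at most $1-e^{-(2\Lambda+1)}/(n+1)$.*

*Proof* Here $\tilde b_i=a_i$, $\mu_i=(a_{i-1}+2a_i)/(2\alpha)$, and $s_i=a_i/\mu_i$ for $i<n$. The bound on $\alpha$ says that $a_i/\mu_i<1$ and $v_{i-1}<1$ for all $i$. So (8) holds, and

$$\eta=\min\Big\{1-v_0,\ \min_i\frac{a_i}{\mu_i}(1-v_i)\Big\}>0 .$$

For the stated value of $\alpha$, both $a_i/\mu_i$ and $v_{i-1}$ lie in $[e^{-(2\Lambda+1)/n},e^{-1/n}]$. Hence $\eta s_1\cdots s_{n-1}\ge(1-e^{-1/n})e^{-(2\Lambda+1)}$, and $1-e^{-1/n}\ge1/(n+1)$. □

With a different bidiagonal splitting, no regularity is needed. This covers stepped and textured films.

**Corollary 2** *Let $\bar a=\max_ia_i$, $\Omega=\bar aD_B^{-1}$, $M_A=0$ and $M_B=4\big(D_B-\frac n{n+1}L_B\big)$. For any film, each sweep (5) multiplies the residual by at most $1-1/(2e\chi(n+1))$.*

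*Proof* Now $\tilde b_i=\bar a$, $\mu_i=2\bar a$, and $s_i=n/(n+1)$ for $i<n$. Thus (8) holds, $\eta\ge1/(2\chi(n+1))$ and $s_1\cdots s_{n-1}\ge1/e$. □

For $\tau=1$, Theorem 2 requires $\alpha_1<1$. The MSOR method with this $\Omega$ admits a larger range locally.

**Theorem 3** *Let the film be $\Lambda$-regular, let $\Omega=D_AD_B^{-1}$, and let $x^*$ be nondegenerate. Then the MSOR method is locally convergent for $0<\alpha<4/(2+e^{\Lambda/n})$.*

*Proof* The eigenvalues of $T$ are the roots of $\det((\lambda-1)K_1+R)$. This tridiagonal matrix has a zero in position $(j-1,j)$ whenever $x_j^*<0$. It is therefore block lower triangular, with a new block starting at each such $j$.

Take the corresponding diagonal blocks of $K_1$ and $R$. If they start at an index $j$ with $x_j^*<0$, multiply the first column of each by $a_j/d_j$. Call the results $K'$ and $R'$. The matrix $R'$ is symmetric and irreducibly diagonally dominant with positive diagonal, so it is positive definite. The entries of the symmetric tridiagonal matrix $Y=K'+K'^T-R'$ are

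$$\begin{aligned}Y_{ii}&=(2/\alpha-1)d_i,& Y_{i+1,i}&=-a_{i-1}/2&&\text{if }x_i^*>0,\\ Y_{jj}&=(2/\alpha-1)a_j,& Y_{j+1,j}&=a_{j-1}a_j/(2d_j)&&\text{if }x_j^*<0 .\end{aligned}$$

The off-diagonal moduli sum to at most $e^{\Lambda/n}d_i/2$ in a row of the first kind, and to at most $a_j/2$ in a row of the second kind. Since $2/\alpha-1>e^{\Lambda/n}/2$, the matrix $Y$ is positive definite.

For $y\ne0$ and $\delta=-K'^{-1}R'y$, the classical energy identity (see [14]) gives

$$(y+\delta)^TR'(y+\delta)-y^TR'y=-\delta^TY\delta<0 .$$

So $\rho(I-K'^{-1}R')<1$ for every block. □

## 4 Lower bounds

A backward sweep changes all upstream components at once, so a two-step method might be expected to beat the order $n$. The next theorem rules this out. Its proof uses exponential weights in the manner of Combes and Thomas [2].

**Theorem 4** *Let $1\le\bar\alpha<2$ and $\bar\chi\ge1$. There are $c,m_1>0$, depending only on $\bar\alpha$ and $\bar\chi$, with the following property. Let $\chi\le\bar\chi$, let $\Omega$ be any positive diagonal matrix, and suppose that $x_i^*\ge0$ for $i\le m$, where $m\ge m_1$. Then there are vectors $x^{(0)}\ne x^*$, arbitrarily close to $x^*$, such that*

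$$\operatorname{res}(x)>\tfrac12\operatorname{res}(x^{(0)})$$

*whenever $x$ is obtained from $x^{(0)}$ in one of the following ways:*

*(I) by at most $cm$ forward and backward sweeps (6), in any order, with relaxation parameters at most $\bar\alpha$ that may change from sweep to sweep;*

*(II) by at most $cm$ sweeps (5) with arbitrary nonsingular lower triangular matrices $K$.*

*Proof* Let $l=\lfloor m/(4\bar\chi)\rfloor$, which is positive for large $m$, and put

$$\nu=\sum_{i=0}^{l-1}a_i^{-1}\Big/\sum_{i=0}^ma_i^{-1}\le\frac14 .$$

Define $\psi$ by $\psi_0=0$ and

$$a_i(\psi_i-\psi_{i+1})=\begin{cases}\nu-1,&0\le i<l,\\ \nu,&l\le i\le m,\\0,&m<i\le n.\end{cases}$$

Then $\psi\ge0$, and $\psi_i=0$ for $i>m$. Take $x^{(0)}=x^*+t\psi$ with any $t>0$. We have $J_i(x^{(0)})=J^*+ta_i(\psi_i-\psi_{i+1})$, so

$$\operatorname{res}(x^{(0)})=t,\qquad |J_0(x^{(0)})-J^*|\ge3t/4 .$$

The vector $f=F(x^{(0)})$ satisfies $f_i=0$ for $i<l$ and $|f_i|\le t$ for all $i$. By Lemma 1, it suffices to prove

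$$a_0|x_1-x_1^{(0)}|<t/4. \tag{12}$$

In case (II), induction shows that after $k$ sweeps, $x-x^{(0)}$ vanishes at all indices $i\le l-k$. Hence (12) holds for $k<l$.

In case (I), put $E=D_A+D_B\Omega$ and $w_i=a_{i-1}/(d_i+\tilde b_i)$. Every sweep has the form $K=(I-\beta V)E/(2\alpha)$ with $V\in\{V_1,V_2\}$, where the only nonzero entries of $V_1$ and $V_2$ are

$$(V_1)_{i+1,i}=1-w_i,\qquad (V_2)_{i-1,i}=w_i .$$

Let $y=E(x-x^{(0)})$. Then $F(x)=f+Ny$, where $N=(A\Theta+B\Omega(I-\Theta))E^{-1}$ for a diagonal matrix $0\le\Theta\le I$ depending on $x$. The matrix $N$ is tridiagonal with entries of modulus at most one. A sweep becomes

$$y'=y-2\alpha(I-\beta V)^{-1}(f+Ny). \tag{13}$$

Define $\vartheta=\sqrt{2/\bar\alpha}>1$ and

$$u_i=\max\big\{2(1-w_i),\sqrt{a_i/a_{i-1}}\big\},\qquad W_1=1,\qquad W_{i+1}=\vartheta u_iW_i .$$

Since $w_i(1-w_i)\le\frac14$ and $w_i\sqrt{a_i/a_{i-1}}\le\sqrt{a_{i-1}a_i}/d_i\le\frac12$, we have

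$$\frac{1-w_i}{u_i}\le\frac12,\qquad w_iu_i\le\frac12,\qquad \bar\chi^{-1/2}\le u_i\le2\bar\chi^{1/2},\qquad W_i\ge\bar\chi^{-1/2}\vartheta^{i-1}.$$

Use the norm $\|y\|_W=\max_i|y_i|/W_i$. The first inequality gives $\|V_1^j\|_W\le(2\vartheta)^{-j}$. Each row of $V_2^j$ has at most one nonzero entry, and

$$(V_2^j)_{i,i+j}\frac{W_{i+j}}{W_i}=\vartheta^j\frac{u_i}{u_{i+j}}\prod_{p=i+1}^{i+j}w_pu_p\le2\bar\chi\Big(\frac\vartheta2\Big)^j .$$

Because $\bar\alpha\vartheta/2<1$, the Neumann series bounds $\|(I-\beta V)^{-1}\|_W$ in terms of $\bar\alpha$ and $\bar\chi$ alone. The same is true of $\|N\|_W$, since the ratios of neighboring weights are bounded.

Thus (13) gives $\|y'\|_W+\|f\|_W\le C(\|y\|_W+\|f\|_W)$ with $C=C(\bar\alpha,\bar\chi)>1$. Initially $y=0$, so after $k$ sweeps

$$a_0|x_1-x_1^{(0)}|\le|y_1|\le C^k\|f\|_W\le C^k\bar\chi^{1/2}\vartheta^{1-l}\,t .$$

This yields (12) for $k\le cm$ and $m\ge m_1$, if $c$ is small enough and $m_1$ is large enough. □

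Next we consider parameters that do not depend on $n$. Put

$$\kappa_1=\frac{1+\tau-\beta_1(\tau+\frac12)}{2\alpha_1},\qquad \kappa_2=\frac{1+\tau-\frac12\beta_2}{2\alpha_2}.$$

Note that $\kappa_1$ has the sign of $\beta^*-\beta_1$. For Method 2 we shall use the condition

$$2\hat\alpha>|1-\hat\beta|+\max\big\{|1-\hat\beta|,|\tfrac12-\hat\beta|\big\},\qquad \hat\alpha=\frac1{\alpha_1}+\frac1{\alpha_2}-1,\quad \hat\beta=\frac{3\beta_1}{4\alpha_1}+\frac{\beta_2}{4\alpha_2}. \tag{14}$$

For the TMSOR method, (14) reduces to $\alpha<8/5$.

**Theorem 5** *Fix $\Lambda\ge0$, $\ell>0$, $\tau>0$ and the relaxation parameters, and use (10). Let the film be $\Lambda$-regular. Suppose that $x_i^*>0$ for $i\le m$ and $x_i^*<0$ for $i>m$, where $m\ge\ell n$. Let $\lambda_n$ be the smallest eigenvalue of the leading $m\times m$ block of $D_A^{-1}A$. Consider either*

*(I) Method 1 with $\kappa_1\ne0$, and put $\Gamma=1/\kappa_1$; or*

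*(II) Method 2 with $\tau=1$, $\kappa_1\kappa_2\ne0$ and (14), and put*

$$\Gamma=\frac1{\kappa_1}+\frac1{\kappa_2}=\frac{4\alpha_1}{4-3\beta_1}+\frac{4\alpha_2}{4-\beta_2}. \tag{15}$$

*Then $\lambda_n$ is of exact order $n^{-2}$, and for large $n$ the matrix $T$ has an eigenvalue*

$$1-\Gamma\lambda_n+O(n^{-3}).$$

*In particular, $\rho(T)\ge1-O(n^{-2})$, and the method is unstable for large $n$ if $\Gamma<0$.*

*Proof* Matrix estimates refer to the spectral norm. By scaling, we may assume $\max_ia_i=1$. Put $\hat R=RD_A^{-1}$ and $\hat K_j=K_jD_A^{-1}$. Replacing $R$ and $K_j$ by these matrices changes $T$ by a similarity.

*Step 1: estimates for $\hat R^{-1}$.* Given $f_0,\dots,f_n$, the system $(Ry)_i=f_i-f_{i-1}$ has the solution

$$y_i=\sum_{j=i}^m\frac{f_j-\bar f}{a_j}\quad(i\le m),\qquad y_i=\frac{f_i-\bar f}{\tau d_i}\quad(i>m), \tag{16}$$

where $\bar f$ is the mean of $f_0,\dots,f_m$ with weights $1/a_j$. Hence $\|y\|_\infty=O(\|f\|_1)$.

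Each column of $I-S$ and of $I-S^T$ is such a right-hand side with $\|f\|_1=1$. So $\hat R^{-1}(I-S)$ and $\hat R^{-1}(I-S^T)$ have bounded entries, and their norms are $O(n)$. Since $\|(I-S)^{-1}\|\le n$, we also get $\|\hat R^{-1}\|=O(n^2)$. By (4),

$$\hat K_1=\kappa_1I+\frac{\beta_1(1+2\tau)}{4\alpha_1}(I-S)+O(1/n),\qquad \hat K_2=\kappa_2I+\frac{\beta_2}{4\alpha_2}(I-S^T)+O(1/n).$$

Therefore

$$\hat R^{-1}\hat K_j=\kappa_j\hat R^{-1}+O(n),\qquad j=1,2. \tag{17}$$

Let $A_m$ and $D_m$ be the leading $m\times m$ blocks of $A$ and $D_A$. As $R$ is block lower triangular, the first $m$ rows of $\hat R^{-1}$ are $(D_mA_m^{-1},\,0)$. Taking step functions for $f$ in (16) shows that the entries in the other rows have modulus at most $1/\tau$. Thus

$$\hat R^{-1}=H+O(n),\qquad H=\operatorname{diag}(D_mA_m^{-1},0). \tag{18}$$

*Step 2: the matrix $X=(I-T)^{-1}$.* In case (I), $X=\hat R^{-1}\hat K_1$, and (17) and (18) give

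$$\Gamma X=H+O(n). \tag{19}$$

In case (II), put $Z=\hat K_1+\hat K_2-\hat R$, so that $I-T=\hat K_2^{-1}Z\hat K_1^{-1}\hat R$. The matrix $Z$ is tridiagonal with diagonal entries $\hat\alpha$, and

$$Z_{i+1,i}+Z_{i,i+1}=\begin{cases}1-\hat\beta+O(1/n),&i\ne m,\\ \frac12-\hat\beta+O(1/n),&i=m.\end{cases}$$

By (14) and Gershgorin's theorem, $Z+Z^T$ is uniformly positive definite for large $n$. Hence $\|Z^{-1}\|=O(1)$. Condition (14) also gives $\kappa_1+\kappa_2=\hat\alpha+1-\hat\beta>0$.

From (17), $\hat R^{-1}Z=(\kappa_1+\kappa_2)\hat R^{-1}+O(n)$. Multiplying on the right by $Z^{-1}$ yields

$$\hat R^{-1}Z^{-1}=(\kappa_1+\kappa_2)^{-1}\hat R^{-1}+O(n).$$

Using (17) twice more, we obtain

$$X=\hat R^{-1}\hat K_1Z^{-1}\hat K_2=\frac{\kappa_1\kappa_2}{\kappa_1+\kappa_2}\hat R^{-1}+O(n).$$

So (19) holds in this case too.

*Step 3: the eigenvalue.* By the Courant–Fischer theorem, the $j$th smallest eigenvalue of $D_m^{-1}A_m$ is within a factor $\chi$ of $1-\cos(j\pi/(m+1))$. Thus the largest eigenvalue $1/\lambda_n$ of $H$ has exact order $n^2$, and only $O(1)$ eigenvalues of $H$ exceed $1/(2\lambda_n)$.

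The matrix $H$ is symmetrized by $D_A^{1/2}$, whose condition number is bounded. By (19) and the Bauer–Fike theorem, the eigenvalues of $H+t(\Gamma X-H)$, $0\le t\le1$, stay in the union of discs of radius $O(n)$ about those of $H$. By the preceding count, the component of this union that contains $1/\lambda_n$ has diameter $O(n)$. By continuity in $t$, it contains an eigenvalue of $\Gamma X$.

So $X$ has an eigenvalue $(1+O(1/n))/(\Gamma\lambda_n)$, and the claim follows. □

We can now put the upper and lower bounds together.

**Corollary 3** *Let $h$ be positive, Lipschitz and convergent–divergent, let the data be (3), and let $n$ be sufficiently large. In (II)–(IV), use (10), fix the relaxation parameters, and assume that $x^*$ is nondegenerate.*

*(I) Fix $\bar\alpha\in[3/2,2)$. Over all $\Omega$ and all sequences of sweeps (6) with parameters at most $\bar\alpha$, the least number of sweeps that halves the residual from every initial vector is of exact order $n$.*

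*(II) For $\tau=1/2$, the MSOR method converges globally if $\alpha<3/2$ and is unstable if $\alpha>3/2$.*

*(III) For $\tau=1$, the MSOR method is locally convergent if $\alpha<4/3$ and is unstable if $\alpha>4/3$. The TMSOR method has $\rho(T)\ge1-O(n^{-2})$ if $\alpha<4/3$ and is unstable if $4/3<\alpha<8/5$.*

*(IV) The MAOR method is unstable for every $\alpha_1>0$ and $\beta_1>\beta^*$. Hence the bound $\beta^*$ in Theorem 2 cannot be increased.*

*Proof* Lemma 2 supplies the sign patterns required in Theorems 4 and 5. Part (I) follows from Corollary 1 and Theorem 4.

For $\tau=1/2$ we have $\beta^*=3/2$. With $\alpha_1=\beta_1=\frac32\sigma$ and $0<\sigma<1$, the condition on $\alpha_1$ in Theorem 2(I) becomes $\sigma(2-\sigma)<1$, which is true. This gives the convergence in (II), and Theorem 3 gives the convergence in (III).

All other statements follow from Theorem 5. In each unstable case $\kappa_1<0$, and for TMSOR also $\kappa_1+\kappa_2>0$, so that $\Gamma<0$. □

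**Remark 2** Apart from exceptional parameters, instability means that the iterates fail to converge to $x^*$ for almost every $x^{(0)}$. An orbit converging to $x^*$ must eventually enter a proper affine subspace, namely $x^*$ plus the stable subspace of $T$. If all affine pieces of the sweeps are nonsingular, the iterated preimages of this subspace form a null set. The determinant of each piece is a polynomial in $\alpha_j$ with value 1 at $\alpha_j=0$, both for fixed $\beta_j$ and along $\beta_j=\alpha_j$. So, for a given problem, only finitely many values of $\alpha_j$ are exceptional.

## 5 Numerical examples

No new computations are reported here. Instead, we compare Theorem 5 with the counts published in Table 6 of [17]. If the eigenvalue of Theorem 5 governs the iteration, then the product of $\Gamma$ and the iteration count IT should be nearly independent of the method. Table 1 lists the MGS method and all two-step variants in that table that satisfy (14), with $\Gamma$ evaluated at $\tau=1$.

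**Table 1** Iteration counts from [17] for $n=300$

| Method | $(\alpha_1,\beta_1,\alpha_2,\beta_2)$ | $\Gamma$ | IT | $\Gamma\cdot$IT |
|---|---|---|---|---|
| TMJSOR$_1$ | (1, 0, 0.9, 0.9) | 2.161 | 19628 | 42422 |
| TMJSOR$_2$ | (1, 0, 1, 1) | 2.333 | 18178 | 42415 |
| TMJSOR$_3$ | (1, 0, 1.1, 1.1) | 2.517 | 16846 | 42405 |
| TMJSOR$_4$ | (1, 0, 1.2, 1.2) | 2.714 | 15605 | 42356 |
| MGS | (1, 1, –, –) | 4.000 | 10495 | 41980 |
| TMGSJ | (1, 1, 1, 0) | 5.000 | 8425 | 42125 |
| TMGSSOR$_1$ | (1, 1, 0.9, 0.9) | 5.161 | 8166 | 42147 |
| TMGS | (1, 1, 1, 1) | 5.333 | 7906 | 42165 |
| TMGSSOR$_2$ | (1, 1, 1.1, 1.1) | 5.517 | 7645 | 42179 |
| TMGSSOR$_3$ | (1, 1, 1.2, 1.2) | 5.714 | 7385 | 42200 |

All ten products lie within $0.6\%$ of 42200. This suggests that the eigenvalue is dominant, although we have proved only its existence.

Formula (15) also accounts for the small gains in [17]. Those experiments overrelax the backward sweep, whose contribution $4\alpha_2/(4-\alpha_2)$ stays below 4 for $\alpha_2<2$. The contribution of the forward sweep has a pole at $\beta_1=4/3$, and Theorem 2(II) operates at a distance of order $1/n$ from that pole.

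## 6 Conclusions

For the one-dimensional lubrication HLCP with a Lipschitz film and a fine mesh, we have proved global convergence of modulus-based SOR and AOR methods in explicit parameter ranges. Suitable mesh-dependent parameters halve the residual in $O(n)$ sweeps. For convergent–divergent films, neither a different $\Omega$ nor additional backward sweeps can improve this order, as long as the relaxation parameters are bounded by a constant below 2. The problem can also be solved through (7), so these results concern it as a benchmark for the iterations, in the way that the Poisson problem serves for linear SOR.

Two questions are left open for $\tau=1$. The first is whether the MSOR method converges globally for $1<\alpha<4/3$, where we have proved local convergence. The second is whether the TMSOR method converges throughout $\alpha<4/3$, where we have proved only the bound on its speed and the instability just above $4/3$.
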